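# Necessary and Sufficient Conditions for the Implementation of Closed Conceptual Algorithms

Claude

*Autonomous unpublished manuscript*

## Introduction.

Abstract models have long been used to prove that optimization algorithms converge (see [1]–[5]). Most of them describe a "conceptual" algorithm, whose iterations are carried out exactly. Meyer and Polak [1] gave two devices for passing to an "implementable" one. In the first, a truncation function fixes the accuracy of each iteration in advance. In the second, the ε-procedure, the accuracy is raised until the computed point passes a test (see also [6]). For each device they gave sufficient conditions for convergence.

We ask the converse questions, which do not appear to have been considered. Exactly which conceptual algorithms can be implemented? Does an adaptive choice of the accuracy enlarge this class? We answer both for closed algorithms on a compact subset of Rⁿ, with a closed set of desirable points. An implementation is required to converge whatever errors are made within its tolerances.

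In Section II we show that some truncation function succeeds if and only if the algorithm has an upper semicontinuous descent function satisfying a weakened form of Polak's condition. When no truncation function succeeds, neither does any adaptive scheme that always produces a next iterate. In Section IV we characterize the strictly larger class obtained when the scheme may come to rest at a desirable point, as the ε-procedure may.

In Section III we find how many correct digits ℓ(i) are needed at iteration i. A function ℓ serves for all semialgebraic algorithms with a semialgebraic descent function of the above kind if and only if ℓ(i)^{1/i} → ∞. In the piecewise linear case the condition is ℓ(i)/i → ∞. The restriction on the descent function is essential: we construct a piecewise linear algorithm which some truncation function implements, but no computable one does.

The closest earlier results concern other classes of errors. Arbitrary vanishing errors lead to chain recurrence [7], [8], [9], and summable errors to generalized recurrence [10], [11]. Tolerances depending continuously on the point are treated in [12], and asymptotically stable sets in [13]. The converse theorems of those theories produce continuous Lyapunov functions, which an implementable algorithm need not possess. For invertible systems, sufficiently fast decaying errors can be handled by shadowing [9]; we assume no invertibility.

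Three of our tools are borrowed. The form of our descent condition is that of Meir and Keeler [14]. Ordinal ranks are standard in the theory of infinite games [15]. The simulation of machines by piecewise linear maps is also well known [18].

## I. Abstract Models for Implementations.

Throughout, ‖·‖ is the maximum norm, T is a compact subset of Rⁿ, and D is a nonempty closed subset of T whose points are called desirable. The conceptual algorithm is z_{i+1} ∈ A(z_i), where each A(z) is a nonempty subset of T and the graph Γ of A is closed. For ε ≥ 0 let

B(ε,z) = {y ∈ T : ‖z′ − z‖ ≤ ε and ‖a′ − y‖ ≤ ε for some (z′,a′) ∈ Γ}.

As ε decreases to 0, these compact sets decrease to A(z).

**Remark.** This model contains the approximations of [1]. Under the hypotheses made there for Algorithm 7, Dini's theorem shows that the residual of the inner iteration tends to 0 uniformly. By compactness, j inner steps then give a point of B(e_j,z), with e_j → 0 independently of z. The maps of Hypothesis 11 of [1] are bounded in the same way. Our negative results say that *some* admissible errors prevent convergence; a particular subprocedure may avoid those errors.

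A truncation function is a sequence of positive integers ℓ(i) tending to infinity. As suggested in [1], we omit the stop test from the truncated algorithm.

**Algorithm 1.** Let a truncation function ℓ be given.

Step 0: Take any z_0 in T and set i = 0.

Step 1: Take any z_{i+1} in B(2^{−ℓ(i)}, z_i).

Step 2: Increase i by one and return to Step 1.

**Definition 1.** The function ℓ *implements* A if all cluster points of all sequences generated by Algorithm 1 are desirable. The map A is *truncatable* if some ℓ implements it.

An adaptive scheme is described by a *rule*, which selects tolerances and accepts or rejects trial points. Its decisions may be arbitrary functions of the entire history of the computation.

**Algorithm 2.** Let a rule be given.

Step 0: Take any z_0 in T and set i = 0.

Step 1: Let the rule select ε > 0, and take any y in B(ε,z_i).

Step 2: If the rule accepts y, set z_{i+1} = y and increase i by one. In either case return to Step 1.

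**Definition 2.** A run *jams* at z_i if every trial made at z_i is rejected. A rule is *convergent* if each of its runs either jams at a desirable point or generates an infinite sequence whose cluster points are all desirable.

We shall use two assumptions on a function ξ from T into R.

**Hypothesis 1.**

(i) ξ is upper semicontinuous and bounded below.

(ii) For each z ∉ D and each real t there are ε, δ > 0 such that ξ(a′) < t whenever (z′,a′) ∈ Γ, ‖z′ − z‖ ≤ ε and ξ(z′) < t + δ.

**Hypothesis 2.** ξ(a) ≤ ξ(z) for all z in D and a in A(z).

Polak's hypothesis ([3]; Hypothesis 2 of [1]) requires that ξ be bounded below and that ξ(a′) ≤ ξ(z′) − δ for all z′ near any given nondesirable point and all a′ in A(z′). It demands no semicontinuity, and it gives (ii) with δ independent of t.

Taking t = ξ(z) in (ii) shows that ξ decreases strictly at nondesirable points. Also, by a finite covering, for each compact K ⊂ T∖D and each t there is δ = δ(K,t) > 0 such that

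(1)  z ∈ K, a ∈ A(z) and ξ(a) ≥ t imply ξ(z) ≥ t + δ.

We next describe the obstruction to implementation. Let E be either T or T∖D; the first choice is used in Section II and the second in Section IV. For F ⊂ T put

A⁻F = {z ∈ E : A(z) meets F}.

Call F *saturated* if it is closed and A⁻F ⊂ F. Intersections of saturated sets are saturated, so every G ⊂ T lies in a smallest saturated set [G].

**Definition 3.** A *trap* is a nonempty set S such that S = [K ∩ A⁻S] for some compact K ⊂ T∖D.

**Proposition 1.** If there is a trap, then every rule has a run which either jams at a point of E or has a nondesirable cluster point.

**Proof.** Let G = K ∩ A⁻S, which is nonempty because S is. For ordinals β define

P_β = G ∪ ⋃_{γ<β} A⁻(cl P_γ).

These subsets of E increase, and are eventually equal to their union P. Hence A⁻(cl P) ⊂ P. Thus cl P is saturated and contains G, and therefore contains S.

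Define the height of z ∈ P to be the least β with z ∈ P_β. If z has height β > 0, then A(z) meets cl P_γ for some γ < β. Consequently, for every ε > 0, the set B(ε,z) contains a point of P of smaller height. If z has height 0, then z ∈ G and A(z) meets S ⊂ cl P, so B(ε,z) contains a point of P.

Start in G and supply such points at every trial. The run remains in P. Unless it jams, it returns to G infinitely often, since there is no infinite decreasing sequence of ordinals. It then has a cluster point in K. ∎

Let K_j = {z ∈ T : dist(z,D) ≥ 1/j}.

**Proposition 2.** Suppose that there is no trap. Then there are an upper semicontinuous ξ from T into [0,1], well-ordered sets W_j ⊂ [0,1], and maps θ_j from T into W_j, such that θ_j ≤ ξ and

(i) ξ(a) ≤ ξ(z) for z ∈ E and a ∈ A(z);

(ii) ξ(a) < θ_j(z) for z ∈ K_j and a ∈ A(z).

This function ξ satisfies Hypothesis 1.

**Proof.** Fix j. Put S_0 = T and S_{α+1} = [K_j ∩ A⁻S_α], and take intersections at limit ordinals. The sets S_α are saturated and decrease. Since T has a countable base, they become constant at a countable ordinal α_j. The final set is empty, for otherwise it would be a trap.

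Let r_j(z) be the largest α with z ∈ S_α. The sets {r_j ≥ α} = S_α are closed, so r_j(z′) ≤ r_j(z) for all z′ near z. Moreover, if a ∈ A(z), then

(2)  r_j(a) ≤ r_j(z) for z ∈ E, and r_j(a) < r_j(z) for z ∈ K_j.

We now combine the r_j into one real function. To each string σ = (β_1,…,β_j) with β_k < α_k we assign a nondegenerate closed interval I(σ) of length at most 2^{−j}. The empty string receives [0,1]. The one-term extensions of σ receive disjoint subintervals of I(σ), arranged in the order of their last terms. This is possible because α_{j+1} is countable. Strings of equal length then have disjoint intervals, arranged lexicographically.

Put σ_j(z) = (r_1(z),…,r_j(z)). Let ξ(z) be the common point of the intervals I(σ_j(z)), j ≥ 1, and let θ_j(z) be the left endpoint of I(σ_j(z)). The set W_j of left endpoints belonging to strings of length j is well ordered. Statements (i) and (ii) follow from (2).

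For z′ near z we have σ_j(z′) ≤ σ_j(z) termwise, so ξ(z′) ≤ ξ(z) + 2^{−j}. Thus ξ is upper semicontinuous.

Finally, let z ∉ D and t be given. Some K_j is a neighborhood of z in T. Since W_j is well ordered, it misses an interval (t,t+δ). If z′ ∈ K_j and ξ(z′) < t + δ, then θ_j(z′) ≤ t, and (ii) gives ξ(a′) < t for all a′ in A(z′). ∎

## II. Truncation Methods.

Suppose that ξ satisfies Hypotheses 1 and 2. An error, however small, may raise ξ by a large amount. We shall therefore follow the values of a regularization of ξ which becomes finer as the iteration proceeds.

The function ξ is bounded, say t_0 ≤ ξ ≤ t_1, and its hypograph H = {(z,t) : z ∈ T, t ≤ ξ(z)} is closed. Let d(z,t) be the distance from (z,t) to H. This function is 1-Lipschitz and nondecreasing in t, and it vanishes exactly when t ≤ ξ(z).

If g and h are continuous nonnegative functions on a compact set, and g vanishes wherever h does, then

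μ(τ) = max({0} ∪ {g(x) : h(x) ≤ τ})

tends to 0 with τ. We call μ the *modulus* of (g,h). We need the following moduli.

(a) The modulus μ_0 of (d(z,t), d(a,t)) on Γ × [t_0,t_1+1]. It exists because ξ(a) ≤ ξ(z) on Γ.

(b) For compact K ⊂ T∖D and fixed t, the modulus μ_{K,t} of (d(z,t+δ(K,t)), d(a,t)) on Γ ∩ (K×T). It exists by (1).

Choose countably many sets K, each the intersection of T with a closed cube missing D, whose interiors in T cover T∖D. For each K, choose countably many levels t such that the intervals [t,t+δ(K,t)) cover R. To see that this is possible, note that countably many of the corresponding open intervals have the same union as all of them. The levels outside that union have pairwise disjoint intervals, and so are countable.

Let M be the countable family consisting of μ_0 and the chosen μ_{K,t}.

**Proposition 3.** Let η_i be positive numbers tending to 0 such that, for each μ in M,

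(3)  μ(2η_{i+1}) + η_{i+1} ≤ η_i for all large i.

If 2^{−ℓ(i)} ≤ η_{i+1} for all large i, then ℓ implements A.

**Proof.** Let {z_i} be generated by Algorithm 1, and put

u_i = max{t : d(z_i,t) ≤ η_i}.

Thus d(z_i,t) ≤ η_i if and only if t ≤ u_i. For large i we have t_0 ≤ u_i ≤ t_1 + 1, and there is (z′_i,a′_i) ∈ Γ with ‖z′_i − z_i‖ ≤ η_{i+1} and ‖a′_i − z_{i+1}‖ ≤ η_{i+1}.

Since d(a′_i,u_{i+1}) ≤ 2η_{i+1}, we obtain, for large i,

d(z_i,u_{i+1}) ≤ μ_0(2η_{i+1}) + η_{i+1} ≤ η_i.

Hence u_{i+1} ≤ u_i, and u_i eventually decreases to a limit u.

Suppose that there is a nondesirable cluster point. Then one of the chosen sets K contains z′_i for infinitely many i. Take a chosen level t with t ≤ u < t + δ, where δ = δ(K,t). For large i we have u_{i+1} ≥ t, so d(a′_i,t) ≤ 2η_{i+1}. If also z′_i ∈ K, then

d(z_i,t+δ) ≤ μ_{K,t}(2η_{i+1}) + η_{i+1} ≤ η_i.

Thus u_i ≥ t + δ infinitely often, which contradicts u < t + δ. ∎

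**Theorem 1.** The following statements are equivalent.

(i) A is truncatable.

(ii) There is a convergent rule which never jams.

(iii) There is a function ξ satisfying Hypotheses 1 and 2.

**Proof.** A truncation function defines a rule which accepts every trial, so (i) implies (ii).

Take E = T. By Proposition 1, (ii) excludes traps, and Proposition 2 then gives (iii).

Given (iii), enumerate M as μ_1, μ_2, … and put η_0 = 1. Choose positive η_{i+1} ≤ η_i/2 with μ_k(2η_{i+1}) ≤ η_i/2 for all k ≤ i. Then (3) holds, and Proposition 3 gives (i). ∎

**Remark.** Proposition 1 and the examples below use only errors in the output. All our theorems therefore remain true if B(ε,z) is replaced by the ε-neighborhood of A(z) in T.

## III. Applications.

### III-1. Comparison with the Hypotheses of Zangwill and Polak.

**Example 1.** Let T = [−1,1/2] and D = {0}. Let φ be continuous on [0,1/2], with 0 ≤ φ(z) ≤ z/2. The set A(z) consists of

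- φ(z), if z ≥ 0;
- 2z, if −1/2 ≤ z ≤ 0;
- 1/2, if z ≤ −1/2.

The map A is closed, and every exact sequence tends to 0. Put ξ(z) = z for z > 0 and ξ(z) = 2 + z for z ≤ 0.

Suppose first that φ(z) > 0 for z > 0. Then ξ is upper semicontinuous and decreases by at least |z|/2 in a step from z, so A is truncatable. No continuous function decreases strictly outside D, as Zangwill's hypothesis [2] would require. Indeed, the orbit

…, −1/8, −1/4, −1/2, 1/2, φ(1/2), …

tends to 0 in both directions.

Suppose next that φ = 0. After ξ(0) is changed to 0, Polak's hypothesis holds. However, at z = 1/2 every tolerance admits a negative trial point, from which exact steps lead back to 1/2. No rule is convergent. Thus Polak's hypothesis is not sufficient for implementation, even for a closed algorithm.

The next example shows that it is not necessary, so that δ must be allowed to depend on t in Hypothesis 1.

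**Example 2.** Let T consist of Q = [0,1]² and two isolated points s and o. Put A(s) = Q and A(o) = {o}. For (x,y) in Q, let A(x,y) consist of

- the point o;
- (x/2,2y), if y ≤ 1/2;
- (1,2x), if y = 1 and x ≤ 1/2.

Let D = {o,(0,0)}. Put ξ(s) = 3 and ξ(o) = −1. On Q put ξ = 1 − xy for x > 0 and ξ = 2 for x = 0. This function is upper semicontinuous and never increases along A.

At points of Q with y > 3/4 it satisfies Hypothesis 1(ii), with δ = (1−t)/2 for |t| < 1 and δ = 1 otherwise. To check this, note that a step from (x,1) to (1,2x) changes ξ into 2ξ − 1 if x > 0, and changes 2 into 1 if x = 0.

Apply Theorem 1 with these points as the only nondesirable ones. For a suitable ℓ, every generated sequence either ends at o or eventually satisfies

(x_{i+1},y_{i+1}) = (x_i/2,2y_i) + o(1).

Being bounded, it then tends to (0,0). Hence A is truncatable for D.

A function satisfying Polak's hypothesis for D would decrease at every step outside D, and by a fixed amount on the compact edge y = 1. But the exact sequence starting with s and (1,2^{−j}) can visit that edge j times without meeting D. Since j is arbitrary, such a function cannot be bounded below.

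### III-2. Semialgebraic and Piecewise Linear Algorithms.

Call (A,ξ) a *semialgebraic pair* if ξ satisfies Hypotheses 1 and 2 and the sets Γ and H are semialgebraic. Call it a *piecewise linear pair* if, in addition, Γ and H are finite unions of closed polyhedra.

We use Łojasiewicz's inequality [16, Corollary 2.6.7]. If g and h are continuous semialgebraic functions on a compact semialgebraic set, and g vanishes wherever h does, then |g|^N ≤ C|h| for some constant C and positive integer N.

**Theorem 2.** Let ℓ be a truncation function.

(i) It implements A for every semialgebraic pair (A,ξ), whatever T and D, if and only if ℓ(i)^{1/i} → ∞.

(ii) It implements A for every piecewise linear pair (A,ξ), whatever T and D, if and only if ℓ(i)/i → ∞.

**Proof.** For a semialgebraic pair, Łojasiewicz's inequality bounds each μ in M by Cτ^{1/N}, with C and N depending on μ. Suppose that ℓ(i)^{1/i} → ∞, and put

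m_i = inf_{k≥i} ℓ(k)^{1/(k+1)},  L_{i+1} = m_i^{i+1},  η_i = 2^{−L_i}.

Then L_{i+1} ≤ ℓ(i), and L_{i+1}/L_i ≥ m_i → ∞. Hence (3) holds and Proposition 3 applies.

For a piecewise linear pair, d is continuous and piecewise affine, because we use the maximum norm. The domain of each pair (g,h) is then a finite union of polytopes on which g and h are affine. Comparing their values at the vertices gives μ(τ) ≤ Cτ. Suppose that ℓ(i)/i → ∞, and put

m_i = inf_{k≥i} ℓ(k)/(k+1),  L_{i+1} = (i+1)m_i,  η_i = 2^{−L_i}.

Then L_{i+1} ≤ ℓ(i), and L_{i+1} − L_i ≥ m_i → ∞. Again (3) holds.

Conversely, suppose that ℓ(i) ≤ c^i for infinitely many i, where c > 1. Use Example 1 with φ(z) = z^p, for an integer p > c. If z_k = 1/2, exact steps give z_i = 2^{−p^{i−k}}. At some later iteration we therefore have φ(z_i) ≤ 2^{−ℓ(i)−1}, and we may take z_{i+1} = −2^{−ℓ(i)−1}. Exact steps now lead back to 1/2. Repeating this makes 1/2 a cluster point.

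If ℓ(i) ≤ ci for infinitely many i, the same argument applies with φ(z) = 2^{−p}z and p > c. ∎

### III-3. An Algorithm with No Computable Truncation Function.

**Theorem 3.** There is a truncatable map A, whose graph is a finite union of rational polytopes, such that no truncation function implementing A is bounded above by a computable function.

**Proof.** We use a deterministic counter machine [17] with m counters, initial state q_0 and halting state q_h. Each instruction either increments a counter, or tests it for zero and decrements it if it is positive. There is such a machine for which it is undecidable whether it halts from the counter values (ν,0,…,0). We may suppose that it clears its counters before halting. When it halts on input ν, let k(ν) be the number of steps taken.

Let T consist of two isolated points b and o, and of the cubes

{(q,x,y) : x ∈ [0,1]^m, y ∈ [0,1]},

one for each machine state q and one for an extra state w. The cubes and the two points are placed at distinct integer values of the first coordinate. Let D = T∖{b}, and write **1** = (1,…,1). A counter value v will be represented by 2^{−v}.

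Every A(z) contains o. The other transitions are as follows.

1. The point b goes to (w,**1**,0).
2. The point (w,x,y) may go to (w,(x_1/2,1,…,1),0) or to (q_0,x,y).
3. If q is a nonhalting machine state and y ≤ 1/2, then (q,x,y) goes to (q′,x′,2y) according to the instruction at q. An increment of counter j halves x_j. A test takes the zero branch if x_j = 1; if x_j ≤ 1/2, it takes the other branch and doubles x_j.
4. The point (q_h,**1**,1) goes to b.

The graph is a finite union of rational polytopes. Observe that b cannot be reached from a point with y = 0.

Let U be the open set of points of the cubes with all x_j > 0. Let Z be the set of points of U from which an exact sequence reaches b. Such a sequence cannot pass from w to w before reaching b, since that sets y = 0. It therefore follows the machine and ends at (q_h,**1**,1).

It follows that, for (q,x,y) in Z, each x_j is a power of 2. Furthermore, q and x determine the number of machine steps, and hence determine y. Thus Z is locally finite in U, and

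V = (U∖Z) ∪ {o}

is open in T. We have A(V) ⊂ V, A(b) ⊂ V and b ∉ V. The function equal to 0 on V and to 1 elsewhere therefore satisfies Hypotheses 1 and 2. By Theorem 1, A is truncatable.

Now let ℓ implement A. We claim that there is an index i such that

(4)  k(ν) < ℓ(i+ν) for every input ν on which the machine halts.

Suppose not. Whenever z_i = b, choose ν violating (4). Exact steps through the state w would give

z_{i+ν+1} = (w,(2^{−ν},1,…,1),0).

The tolerance at iteration i + ν allows us to replace the last coordinate by 2^{−k(ν)}. Exact steps then simulate the machine and return to b. Repeating this makes b a cluster point, which is impossible.

By (4), a computable upper bound for ℓ would decide whether the machine halts. ∎

## IV. ε-Approximations.

The ε-procedure of [1] jams at a point where no trial gives enough decrease. This is harmless when the point is desirable. We now find the scope of all schemes which are allowed to behave in this way, and show that a single threshold test is as powerful as any of them.

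**Algorithm 3.** Let functions ξ and θ from T into R be given, with θ ≤ ξ.

Step 0: Take any z_0 in T and set i = 0.

Step 1: Set ε = 1.

Step 2: Take any y in B(ε,z_i).

Step 3: If ξ(y) < θ(z_i), set z_{i+1} = y, increase i by one and return to Step 1. Otherwise halve ε and return to Step 2.

This is the ε-procedure, with the threshold ξ(z_i) − ε replaced by θ(z_i).

**Theorem 4.** The following statements are equivalent.

(i) There is a convergent rule.

(ii) There is a function ξ satisfying Hypothesis 1.

(iii) Algorithm 3 is convergent for some ξ and θ.

**Proof.** Take E = T∖D. Clearly (iii) implies (i). By Proposition 1, (i) excludes traps, and Proposition 2 then gives (ii).

Assume (ii), and suppose that S = [K ∩ A⁻S] is a trap. Let t be the infimum of ξ on S, and put

F = {z : ξ(z) ≥ t + δ(K,t)}.

This set is closed by upper semicontinuity. It is saturated because ξ decreases in every step from E, and it contains K ∩ A⁻S by (1). Hence S ⊂ F, contrary to the definition of t.

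There is thus no trap, and we may replace ξ by the function of Proposition 2. Put θ = 0 on D. For z ∉ D put θ(z) = θ_j(z), where j is the least index with z ∈ K_j.

If z ∉ D, the open set {ξ < θ(z)} contains A(z), and hence contains B(ε,z) for small ε. So Algorithm 3 jams only at desirable points.

Along an infinite run,

θ(z_{i+1}) ≤ ξ(z_{i+1}) < θ(z_i).

On K_j the values of θ lie in the well-ordered set W_1 ∪ … ∪ W_j. The run therefore visits each K_j only finitely often, and its cluster points are desirable. This proves (iii). ∎

**Example 3.** In Example 1 take φ(z) = z(1/2 − z) and D = {0,1/2}. The function ξ first defined there satisfies Hypothesis 1, so a convergent rule exists. But A(1/2) = {0}. Under any truncation function, Algorithm 1 can therefore pass from 1/2 to a negative point, and then through [−1,−1/2] back to 1/2, infinitely often. Hence the class of Theorem 4 is strictly larger than that of Theorem 1.

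## V. CONCLUSION

For closed algorithms on a compact set, with a closed set of desirable points, the two approaches of [1] can now be compared exactly. Memory, feedback and the rejection of trial points do not by themselves enlarge the class of implementable algorithms. The additional scope of adaptive schemes comes entirely from their ability to halt at a desirable point, and this ability removes precisely Hypothesis 2.

For synthesis, the results give a simple guideline. A descent function may be discontinuous, but at a discontinuity it should take the upper value. When the algorithm and such a function form a semialgebraic pair, the truncation function ℓ(i) = i! can be used without further analysis. When they form a piecewise linear pair, any ℓ growing faster than linearly will do.
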